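# Cascading Reinforcement Learning with Silent Abandonment

Claude

*Autonomous unpublished manuscript*

## Abstract

Cascading reinforcement learning (RL) models a recommender that shows ordered lists to a user whose state changes with her clicks. Its theory assumes that she keeps reading until she clicks or the list ends. We study users who are willing to reach position $i$ only with a known probability $\lambda_i$, and who leave without revealing where they stopped. Planning then contains the ranking problem of Kempe and Mahdian (2008). We prove a mean value property of optimal lists and derive from it a fully polynomial approximation scheme for every log-convex discount, including the DCG discount and all power laws. The algorithm is exact when all items are ranked, and the scheme extends to every fixed discount given by an exp-log formula. We then show that hiding the stopping position does not change the minimax regret rate. From clicks alone, our polynomial-time algorithm attains expected regret $\tilde O(H\sqrt{SNK}+HS^2N)$ with $S$ states, $N$ items, horizon $H$ and $K$ episodes. The leading term is optimal up to logarithmic factors.

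## 1 Introduction

In the cascade model, a user scans a list from the top and clicks the first item that attracts her (Kveton et al., 2015). Du, Srikant and Chen (2024) added user states and transitions. They showed that the exponentially many lists obstruct neither computation nor learning. Their oracle sorts the items by long-term value, and their learner treats every item above the click as examined and rejected.

Both steps require a user who never gives up. In practice attention decays down the list. The decay is usually described by a heavy-tailed discount, such as $\lambda_i=i^{-\alpha}$ or the discount $\lambda_i=1/\log_2(1+i)$ of discounted cumulative gain (DCG). This creates two difficulties.

The first is computational. Which of two items should come first now depends on where they are placed, so no single sorting rule works. A constant-factor oracle is of little use in RL, because its loss can compound over the $H$ Bellman backups.

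The second is statistical. After a list receives no click, the agent cannot tell rejected items from unseen ones. It does not even know how many samples it has of each item.

We resolve both difficulties. Our contributions are the following.

- **A mean value property.** In a suitable optimal list, whenever $a$ precedes $b$, the classical index rule ranks $a$ at least as high as $b$ at one of the continuation probabilities lying between them. This holds for every discount.

- **An oracle for the standard discounts.** The oracle SplitPerm is a fully polynomial approximation scheme for every heavy-tailed discount, and more generally whenever the abandonment hazard is monotone. To our knowledge, no such scheme has been published for DCG or for power-law decay.

- **Optimal regret from clicks alone.** For every known discount, the algorithm SilentVI has expected regret $\tilde O(H\sqrt{SNK}+HS^2N)$. It runs in polynomial time whenever SplitPerm applies. The case $\lambda\equiv1$ removes the factor $\sqrt H$ left open by Du et al. (2024).

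- **Best policy identification.** An $\varepsilon$-optimal policy can be found in $\tilde O(H^2SN/\varepsilon^2+HS^2N/\varepsilon)$ episodes.

## 2 Related Work

**Ranking in the cascade model.** With a constant continuation probability, an index rule and a dynamic program give the optimal list (Aggarwal et al., 2008; Kempe and Mahdian, 2008). For general discounts, Kempe and Mahdian give a $(1/4-\epsilon)$-approximation and a quasi-polynomial scheme. In the single-click case, Chen et al. (2020) obtain the factor $1/e$ under increasing hazard, and Brubach et al. (2021) obtain $1/2$ for all discounts. Farina and Gatti (2016) give a dominance rule between items and an exact algorithm exponential in the list length. Our mean value property is related to that rule and to local-global order constraints in scheduling (Bansal et al., 2017). Splitting a schedule around an extreme job goes back to Lawler (1977), and our rounding follows Ibarra and Kim (1975).

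**Cascading bandits and position bias.** Vial et al. (2022) determine the minimax rate without abandonment. In Li et al. (2016), a position discount scales the reward, but the user does not leave. Chen et al. (2020) observe the attention span of users who leave, learn its distribution, and measure regret against an approximation algorithm. Lagrée et al. (2016) handle hidden examination with known biases in the position-based model, where items do not block one another.

**Provably efficient RL.** Du et al. (2024) prove regret $\tilde O(H\sqrt{HSNK})$ for $\lambda\equiv1$. J. Lee and Oh (2025) use the law of total variance for RL with logit choices. Our treatment of transitions borrows the monotone bonus and variance recursion of Zhang et al. (2021), and the $1/n$ bonus of H. Lee and Oh (2025). Our attraction estimates combine inverse censoring weights (Robins and Rotnitzky, 1992) with testing by betting (Waudby-Smith and Ramdas, 2024).

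## 3 Problem Formulation

There are $S$ states, items $[N]$, and a virtual item $\bot$ that stands for no click. A *list* is a sequence of at least one and at most $m\le N$ distinct items. Each state-item pair has an unknown attraction probability $q(s,a)$. For $a\in[N]\cup\{\bot\}$ there is an unknown transition distribution $p(\cdot|s,a)$ and a known reward $r(s,a)\in[0,1]$, with $r(s,\bot)=0$.

A known *discount* $1=\lambda_1\ge\dots\ge\lambda_m>0$ describes the user's attention. At every step she draws an independent patience, which is at least $i$ with probability $\lambda_i$. Items attract her independently, and she clicks the first attractive item within her patience. In state $s$, position $i$ of $A=(a_1,\dots,a_n)$ is therefore clicked with probability
$$\lambda_i\prod_{l<i}\big(1-q(s,a_l)\big)\,q(s,a_i).$$
The clicked item, or $\bot$, determines the reward and the transition. The agent sees only the next state and the clicked position $I$, where $I=\infty$ means no click.

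Let $\beta_i=\lambda_{i+1}/\lambda_i$ be the continuation probability after position $i$. The discount has *monotone hazard* if $(\beta_i)$ is monotone. It is *heavy-tailed* if $(\beta_i)$ is nondecreasing, that is, if $\lambda$ is log-convex. DCG, power laws and all mixtures of geometric discounts are heavy-tailed.

An episode has $H$ steps and starts at a fixed state $s_1$. A policy chooses a list for each step and state. With the usual value functions, the regret is $\mathcal R(K)=\sum_{k\le K}\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big)$. Put $w(a)=r(s,a)+p(\cdot|s,a)^\top V^*_{h+1}$. The Bellman optimality equation reads
$$V_h^*(s)=w(\bot)+\max_A f\big(A,\,q(s,\cdot),\,w-w(\bot)\big),$$
where
$$f(A,u,g)=\sum_{i}\lambda_i\prod_{l<i}\big(1-u(a_l)\big)\,u(a_i)g(a_i).$$
Running times count arithmetic operations and comparisons.

## 4 An Efficient Oracle under Position Discounts

Setting $v_a=u(a)g(a)$ and $c_a=1-u(a)$ turns a Bellman backup into
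$$\max_A\ U(A),\qquad U(A)=\sum_i\lambda_i\,v_{a_i}\prod_{l<i}c_{a_l}.\tag{1}$$
We allow arbitrary $c_a\in[0,1]$, which gives the full model of Kempe and Mahdian (2008).

If no $v_a$ is positive, the best single item is optimal. Otherwise we may discard every item with $v_a\le0$, since deleting the last such item from a list cannot lower $U$. So assume $v_a>0$ for all $a$, and reduce $m$ to the number of remaining items if necessary. Some optimal list then has length exactly $m$. The case $m=1$ is trivial, so let $m\ge2$.

### 4.1 Structure of Optimal Lists

For a sequence $W=(b_1,\dots,b_n)$ placed from position $i$ onward, define
$$U_i(W)=\sum_{t=1}^n\lambda_{i+t-1}v_{b_t}\prod_{l<t}c_{b_l},\qquad \kappa(W)=\prod_{t=1}^nc_{b_t}.$$
A list is *block-optimal* if no consecutive block $W$, starting at any position $i$, has a permutation with a larger value of $U_i$. To each item we attach the line
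$$\ell_a(\beta)=\frac{1-\beta c_a}{v_a}.$$
When all $\beta_i$ equal $\beta$, the classical rule sorts the items by increasing $\ell_a(\beta)$.

**Lemma 1 (Mean value property).** *For any discount, some optimal list of length $m$ is block-optimal. If a block-optimal list has item $a$ at position $i$ and item $b$ at position $k>i$, then*
$$\ell_a(\beta_t)\le\ell_b(\beta_t)\quad\text{for some }t\in\{i,\dots,k-1\}.$$

**Remark.** The effect of swapping $a$ and $b$ depends on every item between them. The conclusion of Lemma 1 depends on none of these items.

Now assume monotone hazard and set $\beta_m:=\beta_{m-1}$. Label the items $1,\dots,N$ by increasing $c_a/v_a$ if $(\beta_i)$ is nondecreasing, and by decreasing $c_a/v_a$ otherwise. Write $a\prec_t b$ if $(\ell_a(\beta_t),a)$ is lexicographically smaller than $(\ell_b(\beta_t),b)$. For $a<b$, the difference $\ell_b(\beta_t)-\ell_a(\beta_t)$ is nonincreasing in $t$. Hence
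$$a<b,\quad b\prec_ta,\quad t'\ge t\quad\Longrightarrow\quad b\prec_{t'}a.\tag{2}$$
Define
$$\mathrm{Pre}(a,j)=\{b>a:\ b\prec_ja\},\qquad \mathrm{Post}(a,j)=\{b>a:\ a\prec_jb\}.$$

**Lemma 2 (Separation).** *Under monotone hazard, there is an optimal list of length $m$ with the following property. If $a$ is at position $j$, then every listed item $b>a$ above it lies in $\mathrm{Pre}(a,j)$, and every listed item $b>a$ below it lies in $\mathrm{Post}(a,j)$.*

The position of the listed item with the smallest label thus determines the side on which each other item may appear.

### 4.2 Oracle SplitPerm

A *cell* $\chi=(a,i;b,k)$, with $0\le i<k\le m+1$, represents the positions strictly between item $a$ at $i$ and item $b$ at $k$. Its *pool* is
$$P(\chi)=\mathrm{Post}(a,i)\cap\mathrm{Pre}(b,k).$$
Positions $0$ and $m+1$ hold a sentinel $*$, with $\mathrm{Post}(*,0)=\mathrm{Pre}(*,m+1)=[N]$. The *root* is $(*,0;*,m+1)$.

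**Algorithm 1: SplitPerm, with accuracy $\epsilon$.**

1. Set $\Delta=\epsilon\max_av_a/m$.
2. Process the cells $\chi=(a,i;b,k)$ in order of increasing $k-i$.
   - If $k=i+1$, the table $\mathcal T(\chi)$ contains only the empty sequence.
   - Otherwise form all sequences $W_1xW_2$ with $x\in P(\chi)$, $i<j<k$, $W_1\in\mathcal T(a,i;x,j)$ and $W_2\in\mathcal T(x,j;b,k)$. For each value of $\lfloor U_{i+1}/\Delta\rfloor$, store one sequence with the largest $\kappa$ in $\mathcal T(\chi)$.
3. Return the sequence of largest value in the root table.

**Theorem 1 (Guarantee of SplitPerm).** *For every discount with monotone hazard and every $\epsilon\in(0,1)$, SplitPerm returns a list whose value is at least $1-\epsilon$ times the optimum of (1). It uses $O(N^3m^7/\epsilon^2)$ operations. If $m=N$, an exactly optimal list can be found in $O(N^6)$ operations.*

A fixed discount only needs to have monotone hazard from some position onward. This is automatic for exp-log formulas.

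**Corollary 1.** *Fix a discount $\lambda_i=\Lambda(i)$, where $\Lambda$ is built from its variable and real constants by arithmetic operations, $\exp$ and $\log$. Then (1) can be approximated within a factor $1-\epsilon$ in $N^{O_\Lambda(1)}/\epsilon^2$ operations, for all $m\le N$.*

## 5 Regret Minimization from Clicks Alone

### 5.1 Algorithm SilentVI

Let $T=KH\ge2$ and $\zeta=1/T$. For a sufficiently large absolute constant $C_0$, set
$$L=C_0\log(2SNT),\qquad \eta=\min\Big\{\frac1{5000L},\ L\sqrt{SN/K}\Big\}.$$
For a list $(a_1,\dots,a_n)$, attractions $u$ and gains $g$, write $\Pi_i(u)=\prod_{l<i}(1-u(a_l))$. Write $G_i(u)=U_i(a_i,\dots,a_n)$, computed with $v=ug$ and $c=1-u$, and let $G_{n+1}=0$.

**Estimating hidden examinations.** After a list is shown, every position $i$, including those below the click, produces a record
$$Z=\mathbf 1\{I=i\},\qquad E=\begin{cases}\lambda_i(1-1/\lambda_I),&I<i,\\ \lambda_i,&I\ge i.\end{cases}$$
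The variable $E$ is an unbiased estimate of the probability that position $i$ is examined. Its noise is governed by
$$R_i(u)=\sum_{l<i}\frac{\lambda_l-\lambda_{l+1}}{\prod_{l<t<i}(1-u(a_t))}.$$
We keep records of different noise levels apart. If the list was planned in state $s$ with attractions $u$, the record enters the *bucket* $(s,a_i,j)$, where $j=\lceil\log_2(\zeta+R_i(u))\rceil$.

A value $x\in\{0,\zeta,2\zeta,\dots,1\}$ is *plausible* for $(s,a)$ if
$$\prod_{(Z,E)\text{ in bucket }(s,a,j)}\big(1-\theta(Z-xE)\big)\le e^{2L}\tag{3}$$
for every $j$ and every $\theta\in\{\pm2^{-t}:1\le t\le\log_2(2T)\}$, with $t$ an integer.

**Tidying a list.** Given a list of items with $u(a)g(a)>0$, first drop all positions with $\Pi_i(u)<\zeta$. Then apply the following rules until neither applies.

- If $\lambda_ig(a_i)<G_{i+1}(u)$, delete $a_i$.
- If $G_l(u)<\lambda_lu(a_i)g(a_i)$ for some $l<i$, replace $(a_l,\dots,a_n)$ by the single item $a_i$.

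A list of one item is left unchanged.

The algorithm divides rewards by $H$, so its values lie in $[0,1]$. Let $\hat p$ be the empirical transition distribution of $(s,a)$, arbitrary if there are no samples. Let $n(s,a)$ be the larger of $1$ and the number of samples.

**Algorithm 2: SilentVI.** In episode $k$, set $\bar V_{H+1}=0$. For $h=H,\dots,1$ and every state $s$, do the following.

1. For $a\in[N]\cup\{\bot\}$, set
$$\bar w(a)=\min\Big\{1,\ \frac{r(s,a)}H+\hat p^\top\bar V_{h+1}+\eta\,\mathrm{Var}_{\hat p}(\bar V_{h+1})+\frac{6L}{\eta\, n(s,a)}\Big\}.$$
Let $g(a)=\bar w(a)-\bar w(\bot)$.
2. Let $u(a)$ be the largest plausible value if $g(a)>0$, and the smallest otherwise. If there is none, let $u(a)=1$.
3. Maximize $f(\cdot,u,g)$ within a factor $1-\zeta$, treating nonpositive items as in Section 4. Tidy the result and call it $\pi^k_h(s)$.
4. Set $\bar V_h(s)=\min\{1,\ \bar w(\bot)+f(\pi_h^k(s),u,g)+2\zeta\}$.

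Then play $\pi^k$ and store the records and transitions.

### 5.2 Theoretical Guarantee of SilentVI

The records can be much noisier than directly observed examinations. The extra noise, however, is large only when abandonment is likely, and abandonment itself makes the return random. Lemma 5 in Appendix B shows that, for tidy lists, the effect of this noise is at most a logarithmic multiple of the one-step variance. The law of total variance then controls a whole episode.

**Theorem 2 (Regret upper bound).** *For every known discount, SilentVI satisfies*
$$\mathbb E[\mathcal R(K)]=O\big(HL^2\sqrt{SNK}+HS^2NL^4\big).$$
*Its running time is polynomial in $S,N,H,K$ if the discount has monotone hazard or is a fixed discount as in Corollary 1.*

The regret bound depends neither on $m$ nor on the smallest examination probability. For $S=H=1$ it gives regret $\tilde O(\sqrt{NK})$ against the exactly optimal list.

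**Lower bound and optimality.** If $q\equiv1$, the first item is always clicked, whatever the discount. The model is then an ordinary time-homogeneous MDP with $N$ actions. The lower bound $\Omega(H\sqrt{SNK})$ therefore applies in its usual parameter range (Jaksch et al., 2010; Domingues et al., 2021). It applies even to agents that see the stopping position and have unlimited computation. Theorem 2 matches it up to logarithmic factors once $K\ge S^3N$.

## 6 Best Policy Identification

A standard conversion (Jin et al., 2018) turns the regret bound into a sample complexity bound.

**Theorem 3.** *For $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, an $\varepsilon$-optimal policy can be found with probability at least $1-\delta$ using*
$$\tilde O\Big(\Big(\frac{H^2SN}{\varepsilon^2}+\frac{HS^2N}{\varepsilon}\Big)\log^2\frac2\delta\Big)$$
*episodes. The running time is polynomial under the conditions of Theorem 2.*

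For constant $\delta$, the leading term is smaller by a factor $H$ than the bound of Du et al. (2024) for users who never leave.

## 7 Conclusion

Cascading RL remains computationally efficient and statistically optimal under the standard position discounts, even when abandonment is invisible. Our results assume that the discount is known and that patience is redrawn at each step. Removing either assumption requires further ideas. We also leave open whether heavy-tailed instances with $m<N$ can be solved exactly in polynomial time. We have not tried to optimize the degree of the running time.

## References

- G. Aggarwal, J. Feldman, S. Muthukrishnan, M. Pál. Sponsored search auctions with Markovian users. WINE, 2008.
- N. Bansal, C. Dürr, N. K. Thang, Ó. C. Vásquez. The local-global conjecture for scheduling with non-linear cost. *Journal of Scheduling*, 2017.
- B. Brubach, N. Grammel, W. Ma, A. Srinivasan. Follow your star: New frameworks for online stochastic matching with known and unknown patience. AISTATS, 2021. arXiv:1907.03963.
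- N. Chen, A. Li, S. Yang. Revenue maximization and learning in product ranking. arXiv:2012.03800, 2020.
- O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.
- Y. Du, R. Srikant, W. Chen. Cascading reinforcement learning. ICLR, 2024.
- G. Farina, N. Gatti. Ad auctions and cascade model: GSP inefficiency and algorithms. AAAI, 2016.
- G. H. Hardy. *Orders of Infinity*. Cambridge University Press, 1910.
- O. Ibarra, C. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *JACM*, 1975.
- T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- C. Jin, Z. Allen-Zhu, S. Bubeck, M. Jordan. Is Q-learning provably efficient? NeurIPS, 2018.
- D. Kempe, M. Mahdian. A cascade model for externalities in sponsored search. WINE, 2008.
- B. Kveton, C. Szepesvári, Z. Wen, A. Ashkan. Cascading bandits: Learning to rank in the cascade model. ICML, 2015.
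- P. Lagrée, C. Vernade, O. Cappé. Multiple-play bandits in the position-based model. NeurIPS, 2016.
- E. Lawler. A "pseudopolynomial" algorithm for sequencing jobs to minimize total tardiness. *Annals of Discrete Mathematics*, 1977.
- H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.
- J. Lee, M. Oh. Combinatorial reinforcement learning with preference feedback. ICML, 2025.
- S. Li, B. Wang, S. Zhang, W. Chen. Contextual combinatorial cascading bandits. ICML, 2016.
- A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.
- J. Robins, A. Rotnitzky. Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology*, 1992.
- D. Vial, S. Sanghavi, S. Shakkottai, R. Srikant. Minimax regret for cascading bandits. NeurIPS, 2022.
- I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.
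- Z. Zhang, X. Ji, S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.

# Appendix

## A Proofs for Oracle SplitPerm

We use the identity
$$U_i(WW')=U_i(W)+\kappa(W)\,U_{i+|W|}(W').\tag{4}$$

**Proof of Lemma 1.** Among lists of length $m$, maximize lexicographically the vector of suffix values $\big(U_i(a_i,\dots,a_m)\big)_{i=1}^m$. The resulting list is optimal. Permuting a block does not change its $\kappa$. By (4), improving a block that starts at $i$ would raise the $i$-th suffix value and lower no earlier one. So the list is block-optimal.

Now let $aWb$ occupy positions $i,\dots,k$ of a block-optimal list, where $W$ may be empty. Put $\omega=U_{i+1}(W)$ and $\kappa=\kappa(W)$. Swapping $a$ and $b$ does not help, so
$$\Gamma:=U_i(aWb)-U_i(bWa)=\lambda_i(v_a-v_b)+\omega(c_a-c_b)+\kappa\lambda_k(c_av_b-c_bv_a)\ge0.$$
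Consider the affine function
$$\phi(\beta)=v_av_b\big(\ell_b(\beta)-\ell_a(\beta)\big)=v_a-v_b+\beta(c_av_b-c_bv_a).$$
For $x\in\{a,b\}$, define
$$\gamma_x=\frac{U_{i+1}(Wx)}{U_i(xW)}=\frac{\omega+\kappa\lambda_kv_x}{\lambda_iv_x+c_x\omega}.$$
Both choices of $x$ satisfy $c_x(v_a-v_b)+c_av_b-c_bv_a=v_x(c_a-c_b)$. Expanding therefore gives
$$U_i(xW)\,\phi(\gamma_x)=v_x\Gamma\ge0.$$
Since $U_i(xW)>0$, the function $\phi$ is nonnegative on the interval with endpoints $\gamma_a$ and $\gamma_b$.

Let $\beta^-$ and $\beta^+$ be the minimum and maximum of $\beta_i,\dots,\beta_{k-1}$. Every sequence $W'$ of length $k-i$ satisfies, term by term,
$$\beta^-U_i(W')\le U_{i+1}(W')\le\beta^+U_i(W').$$
Block-optimality of $aW$ and of $Wb$ now gives
$$U_{i+1}(Wa)\le\beta^+U_i(Wa)\le\beta^+U_i(aW),$$
$$U_{i+1}(Wb)\ge U_{i+1}(bW)\ge\beta^-U_i(bW).$$
Thus $\gamma_a\le\beta^+$ and $\gamma_b\ge\beta^-$, so the interval between $\gamma_a$ and $\gamma_b$ meets $[\beta^-,\beta^+]$. An affine function that is nonnegative somewhere on $[\beta^-,\beta^+]$ is nonnegative at one of its endpoints. ∎

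**Proof of Lemma 2.** Divide both $v_a$ and $c_a$ by $1+\xi av_a$, where $\xi>0$ and $a$ is the label. This replaces $\ell_a$ by $\ell_a+\xi a$. There are finitely many lists, so for small $\xi$ every optimal list of the perturbed instance is optimal for the original one.

Apply Lemma 1 to the perturbed instance, with $\xi$ also small enough to preserve all strict inequalities among the numbers $\ell_a(\beta_t)$. We obtain an optimal list in which $a_i\prec_ta_k$ for some $t\in[i,k-1]$ whenever $i<k$.

Let $a$ be at position $j$ and let $b>a$. If $b$ is above $a$, then $b\prec_ta$ for some $t<j$, and (2) gives $b\prec_ja$. If $b$ is below $a$, then $a\prec_tb$ for some $t\ge j$, and (2) gives $a\prec_jb$. ∎

**Proof of Theorem 1.** Let $\mathcal L(\chi)$ be the set of sequences that Step 2 would generate if nothing were discarded. Then $\mathcal T(\chi)\subseteq\mathcal L(\chi)$.

*Feasibility.* Let $x\in P(a,i;b,k)$ and $i<j<k$. We claim that
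$$\mathrm{Pre}(x,j)\subseteq\mathrm{Pre}(b,k),\qquad\mathrm{Post}(x,j)\subseteq\mathrm{Post}(a,i).$$
This is trivial for sentinels. Otherwise, $y\in\mathrm{Pre}(x,j)$ implies $y>x>b$, and $y\prec_kx\prec_kb$ by (2). Likewise, $y\in\mathrm{Post}(x,j)$ implies $y>x>a$ and $a\prec_ix\prec_iy$.

The pools of $(a,i;x,j)$ and $(x,j;b,k)$ are therefore disjoint subsets of $P(\chi)\setminus\{x\}$. By induction, each member of $\mathcal L(\chi)$ consists of $k-i-1$ distinct items of $P(\chi)$.

*Completeness.* Take the list of Lemma 2. Suppose that its block at positions $i+1,\dots,k-1$ is nonempty and contained in $P(a,i;b,k)$. Let $x$ be the item of smallest label in this block, and let $j$ be its position. By Lemma 2, the two remaining parts lie in $P(a,i;x,j)$ and $P(x,j;b,k)$. By induction on length, the block belongs to $\mathcal L(a,i;b,k)$. In particular, the whole list belongs to $\mathcal L(\text{root})$.

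*Rounding.* We claim that every $W\in\mathcal L(\chi)$ has a representative $W'\in\mathcal T(\chi)$ with
$$\kappa(W')\ge\kappa(W),\qquad U_{i+1}(W')\ge U_{i+1}(W)-|W|\Delta.$$
For $W=W_1xW_2$, identity (4) gives
$$U_{i+1}(W)=U_{i+1}(W_1)+\kappa(W_1)\big(\lambda_jv_x+c_xU_{j+1}(W_2)\big).$$
All terms are nonnegative, and $\kappa(W_1),c_x\le1$. Replacing $W_1$ and $W_2$ by their representatives thus does not lower $\kappa$, and loses at most $(|W|-1)\Delta$. The selection in Step 2 loses at most another $\Delta$. This proves the claim by induction. At the root the loss is at most $m\Delta=\epsilon\max_av_a$, while the optimum is at least $\max_av_a$.

*Running time.* Values are at most $m\max_av_a$, so a table has $O(m^2/\epsilon)$ entries. There are $O(N^2m^2)$ cells, each with $O(Nm)$ choices of $(x,j)$. Storing $U$, $\kappa$ and back pointers makes each concatenation cost $O(1)$.

*The case $m=N$.* Call a cell full if $|P(\chi)|=k-i-1$. The root is full. If a split of a full cell generates a sequence, then both child cells are full, by the feasibility argument. All sequences of a full cell use the same items, so they have the same $\kappa$. It therefore suffices to process full cells and keep one sequence of largest value in each. This is exact and takes $O(N^6)$ operations. ∎

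**Proof of Corollary 1.** Every exp-log function defined for all large arguments is eventually monotone (Hardy, 1910). This applies to $\Lambda(x+1)/\Lambda(x)$. So $(\beta_i)_{i>i_0}$ is monotone for some $i_0$ depending only on $\Lambda$. Enumerate the first $\min\{i_0,m\}$ items. For each choice, run SplitPerm on the other items with the discount $\lambda_{i_0+i}/\lambda_{i_0+1}$. By (4), the best resulting list is within a factor $1-\epsilon$ of the optimum. ∎

## B Proofs for Regret Minimization

All rewards and values in this section are divided by $H$.

### B.1 One-Step Identities

Fix a list $(a_1,\dots,a_n)$, and abbreviate $q_i=q(s,a_i)$, $u_i=u(a_i)$ and $g_i=g(a_i)$. Write $\Pi_i,G_i$ for quantities computed with $q$, and $\bar\Pi_i,\bar G_i$ for those computed with $u$. Set
$$d_i=g_i-\frac{G_{i+1}}{\lambda_i},\qquad\bar d_i=g_i-\frac{\bar G_{i+1}}{\lambda_i},\qquad y_l=(\lambda_l-\lambda_{l+1})\Pi_{l+1}\quad(l<n).$$
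Here $y_l$ is the probability that the user leaves just after position $l$.

From $G_i=q_i\lambda_ig_i+(1-q_i)G_{i+1}$ we obtain
$$\begin{aligned}\bar G_i-G_i&=\lambda_i(u_i-q_i)\bar d_i+(1-q_i)(\bar G_{i+1}-G_{i+1})\\&=\lambda_i(u_i-q_i)d_i+(1-u_i)(\bar G_{i+1}-G_{i+1}).\end{aligned}\tag{5}$$
Unrolling the second form gives
$$f(A,u,g)-f(A,q,g)=\sum_i\lambda_i\bar\Pi_i(u_i-q_i)d_i.\tag{6}$$

Let $\mathcal V$ be the variance of the gain of the clicked item under $q$, where $g(\bot)=0$. Reveal the attraction and continuation decisions one at a time. On reaching position $i$, the conditional mean gain is $G_i/\lambda_i$. Summing the conditional variances gives
$$\mathcal V=\sum_i\lambda_i\Pi_iq_i(1-q_i)d_i^2+\sum_{l<n}\frac{y_lG_{l+1}^2}{\lambda_l\lambda_{l+1}}.\tag{7}$$

**Lemma 3 (Tidying).** *Tidying terminates and lowers $f(\cdot,u,g)$ by at most $\zeta$. A tidied list of positive items satisfies*
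$$\bar\Pi_i\ge\zeta,\qquad\bar d_i\ge0,\qquad u_ig_i\le\bar G_l/\lambda_l\quad(l\le i).\tag{8}$$

*Proof.* Truncation at position $i$ loses $\bar\Pi_i\bar G_i\le\zeta$. If the first rule applies, then $\bar G_i\le\bar G_{i+1}\le U_i(a_{i+1},\dots,a_n)$, so the deletion does not hurt. The second rule raises $\bar G_l$. Both rules shorten the list, keep it nonempty and preserve $\bar\Pi_i\ge\zeta$. When neither applies, (8) holds, the case $l=i$ being automatic. ∎

In particular $R_i(u)\le T$, so each pair $(s,a)$ has $O(L)$ buckets.

### B.2 Concentration

The *weight* of a record at position $i$ is the true examination probability $\rho=\lambda_i\Pi_i$. For a bucket $z$, let $n(z)$ be the larger of $1$ and its total weight before the current episode. These weights are used only in the analysis.

**Lemma 4 (Concentration).** *With probability at least $1-1/T$, the following hold at the start of every episode, for all $(s,a)$. Here $q=q(s,a)$ and $p=p(\cdot|s,a)$, and (iii) includes $a=\bot$.*

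*(i) Every grid value within $\zeta$ of $q$ is plausible.*

*(ii) For every plausible $x$, every bucket $z=(s,a,j)$ and every $\vartheta\in(0,1/8]$,*
$$|x-q|\le8\vartheta\big(q(1-q)+2^{j+1}x^2\big)+\frac{12L}{\vartheta\,n(z)}.$$

*(iii) With $n=n(s,a)$, for all $h$ and $s'$,*
$$|(\hat p-p)^\top V_h^*|\le\eta\,\mathrm{Var}_{\hat p}(V^*_h)+\frac{6L}{\eta n},\qquad|\hat p(s')-p(s')|\le\sqrt{\frac{2p(s')L}n}+\frac Ln.$$

*Proof.* Condition on the past and on the displayed list, and consider the record at position $i$. Let $X=Z-xE$, so $|X|\le1$. We have
$$\mathbb E[E]=\lambda_i\Big(1-\sum_{l<i}\Pi_lq_l\Big)=\rho,\qquad\mathbb E[X]=(q-x)\rho.$$

Let $O$ indicate that position $i$ is examined. The probability that the user leaves before position $i$ is
$$Y=\sum_{l<i}y_l=\Pi_i(1-\lambda_i)+\sum_{l<i}\Pi_lq_l(1-\lambda_l).$$
The second expression comes from conditioning on the first attractive position. Separating examination, an earlier click and earlier abandonment, we get
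$$\mathbb E(O-E)^2=\lambda_i\Pi_i(1-\lambda_i)^2+\sum_{l<i}\frac{\lambda_i^2}{\lambda_l}\Pi_lq_l(1-\lambda_l)^2+\lambda_i^2Y\le2\lambda_iY.$$
Since $X=(Z-xO)+x(O-E)$,
$$\mathbb E[X^2]\le2\rho\big(q(1-q)+(x-q)^2\big)+4x^2\lambda_iY.\tag{9}$$

Fix a bucket, $x$ and $\theta$, and let $B$ be the product in (3). The bucket of a record is chosen before its outcome is seen.

If $|x-q|\le\zeta$, each factor of $B$ has conditional mean at most $1+\zeta$. There are at most $T$ factors. By Ville's maximal inequality for nonnegative supermartingales, $B\le e^{L+1}$ at all times, except with probability $e^{-L}$. This gives (i).

For any $x$, we use $1/(1-t)\le1+t+2t^2$ for $|t|\le1/2$. It shows that
$$B^{-1}\exp\Big(\theta(x-q)\sum\rho-2\theta^2\sum\mathbb E[X^2]\Big)$$
is a supermartingale, where the sums run over the records and the expectations are conditional. Except with probability $e^{-L}$, it stays below $e^L$. Every plausible $x$ then satisfies
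$$\theta(x-q)\sum\rho\le2\theta^2\sum\mathbb E[X^2]+3L.\tag{10}$$

Under (i), every displayed list of length at least two has $u\ge q$ on its items. Since $R_i$ is nondecreasing in the attractions, each record in the bucket satisfies
$$\lambda_iY=\rho R_i(q)\le\rho R_i(u)\le2^j\rho.$$
For lists of length one, $Y=0$.

Claim (ii) is trivial if $\sum\rho<1$ or $\vartheta<1/T$. Otherwise choose $\theta$ with the sign of $x-q$ and with $|\theta|\in(\vartheta/2,\vartheta]$. By (9) and (10),
$$|x-q|\le4\vartheta\big(q(1-q)+(x-q)^2+2^{j+1}x^2\big)+\frac{6L}{\vartheta n(z)}.$$
The term $4\vartheta(x-q)^2$ is at most $|x-q|/2$, and (ii) follows.

For (iii), Theorem 4 of Maurer and Pontil (2009) implies the following. The mean of $n$ independent, identically distributed variables in $[0,1]$, with empirical variance $\hat\sigma^2$, is within $2\hat\sigma\sqrt{L/n}+5L/n$ of its expectation, except with probability $4e^{-L}$. This deviation is at most $\eta\hat\sigma^2+6L/(\eta n)$. The second inequality in (iii) is Bernstein's inequality. Both are trivial when there are no samples.

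A union bound over polynomially many events in $S,N,T$ completes the proof. ∎

Call an episode *good* if (i)–(iii) hold at its start. In a good episode, $u(a)\ge q(s,a)$ if $g(a)>0$, and $u(a)\le q(s,a)$ otherwise.

### B.3 The Cost of Hidden Abandonment

**Lemma 5.** *In a good episode, let $A=\pi_h^k(s)$, and let $z_i$ be the bucket of position $i$. Then $e:=f(A,u,g)-f(A,q,g)$ satisfies*
$$0\le e\le144\eta L\,\mathcal V+\zeta+\frac{24L}\eta\sum_i\frac{\lambda_i\Pi_i}{n(z_i)}.$$

*Proof.* If $A$ has one item, then $e=|u_1-q_1||g_1|$, $\mathcal V=q_1(1-q_1)g_1^2$ and $2^j\le2\zeta$. The claim is trivial if $g_1=0$. Otherwise it follows from Lemma 4(ii) with $\vartheta=\eta|g_1|$.

For longer lists we have $g_i>0$, $u_i\ge q_i$ and (8). The first form of (5) then gives, for all $l$,
$$\bar G_l\ge G_l,\qquad\Pi_l(\bar G_l-G_l)\le e.\tag{11}$$
Hence $0\le\bar d_i\le d_i\le g_i\le1$.

In each term of (6) with $d_i>0$, apply Lemma 4(ii) with $\vartheta=\eta d_i$. We also use
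$$2^j\le2(\zeta+R_i(u)),\qquad\bar\Pi_i\le\Pi_i,\qquad\sum_i\bar\Pi_iu_i\le1,$$
and
$$\bar\Pi_iR_i(u)=\sum_{l<i}(\lambda_l-\lambda_{l+1})\bar\Pi_{l+1}\le\sum_{l<i}y_l.$$
Together with (7), these give
$$e\le8\eta\mathcal V+32\eta\zeta+32\eta\sum_{l<n}y_l\sum_{i>l}\lambda_i(u_ig_i)^2+\frac{12L}\eta\sum_i\frac{\lambda_i\Pi_i}{n(z_i)}.\tag{12}$$

It remains to bound the double sum. The sequence $\bar G_i$ is nonincreasing, because $\bar G_i-\bar G_{i+1}=\lambda_iu_i\bar d_i$. Moreover,
$$\lambda_iu_ig_i=\bar G_i-\bar G_{i+1}+u_i\bar G_{i+1},\qquad\sum_{i<n}u_i\le-\log\bar\Pi_n\le\log T.$$
Therefore $\sum_{i>l}\lambda_iu_ig_i\le(1+\log T)\bar G_{l+1}\le L\bar G_{l+1}$. By the last inequality in (8),
$$\sum_{i>l}\lambda_i(u_ig_i)^2\le\frac{L\bar G_{l+1}^2}{\lambda_{l+1}}\le2L\Big(\frac{G_{l+1}^2}{\lambda_{l+1}}+\bar G_{l+1}-G_{l+1}\Big).$$
The second step uses $0\le\bar G_{l+1}-G_{l+1}\le\lambda_{l+1}$.

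Multiply by $y_l$ and sum over $l$. By (7), the first terms contribute at most $2L\mathcal V$. By (11), the others contribute at most $2Le\sum_l(\lambda_l-\lambda_{l+1})\le2Le$. Substituting into (12) and using $64\eta L\le1/2$ proves the lemma. ∎

### B.4 Optimism

**Lemma 6.** *In a good episode, $\bar V_h\ge V_h^*$ for all $h$.*

*Proof.* We use backward induction. The map $V\mapsto\hat p^\top V+\eta\mathrm{Var}_{\hat p}(V)$ is coordinatewise nondecreasing on $[0,1]^S$, because its partial derivatives are $\hat p(s')\big(1+2\eta(V(s')-\hat p^\top V)\big)\ge0$. With Lemma 4(iii), this shows that $\bar w(a)\ge r(s,a)/H+p^\top V^*_{h+1}$ for every $a$, including $\bot$. Hence
$$V_h^*(s)\le\bar w(\bot)+\max_Af(A,q,g).$$

Next we show that $\max_Af(A,q,g)\le\max_Af(A,u,g)$. If no $q(s,a)g(a)$ is positive, a single item is optimal for $q$, and $u(a)g(a)\ge q(s,a)g(a)$. Otherwise take a shortest $q$-optimal list consisting of items with $q(s,a)g(a)>0$. The deletion argument in Lemma 3 shows that all $d_i\ge0$, so (6) is nonnegative.

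The oracle and the tidying lose at most $2\zeta$ in total, which Step 4 adds back. ∎

### B.5 Visitation

A *source* is either a bucket or a transition pair $(s,a)$. There are $M=O(SNL)$ sources. At step $h$ of episode $k$, source $z$ receives an increment $\rho_{k,h}(z)\in[0,1]$. For a bucket, this is the weight of its new record, if there is one. For a transition pair, it is the indicator that the pair is sampled.

Let $n_k(z)$ be the value of $n(z)$ in episode $k$, and put
$$\psi_{k,h}=\sum_z\frac{\rho_{k,h}(z)}{n_k(z)}.$$
Let $\tau_k$ be the first step at whose start the running total of some source $z$ exceeds $2n_k(z)$. If there is none, let $\tau_k=H+1$.

**Lemma 7.** *On every trajectory,*
$$\sum_k\mathbf 1\{\tau_k\le H\}\le M\log_2T,\qquad\sum_k\sum_{h<\tau_k}\psi_{k,h}\le4M\log(1+T).$$

*Proof.* If $\tau_k\le H$, then some $n(z)\in[1,T]$ doubles during episode $k$. This gives the first bound. For $h<\tau_k$, the running total $t$ of $z$ after step $h$ satisfies $1+t\le4n_k(z)$. For each source, the sum of $\rho/(1+t)$ over all steps is at most $\log(1+T)$. ∎

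### B.6 Proof of Theorem 2

Fix a good episode, condition on its past, and drop the index $k$. Let $D_h=\bar V_h-V_h^*$, which lies in $[0,1]^S$ by Lemma 6.

**Transition error.** Fix $h$, $s$ and $a$. Define
$$w(a)=r(s,a)/H+p^\top\bar V_{h+1},\qquad e_a=\big|\bar w(a)-\min\{1,w(a)\}\big|\le1.$$
The coordinatewise bound in Lemma 4(iii) implies, for every $V\in[0,1]^S$,
$$\mathrm{Var}_{\hat p}(V)\le2\mathrm{Var}_p(V)+\frac{2SL}n,\qquad|(\hat p-p)^\top V|\le\sqrt{\frac{2SL\,\mathrm{Var}_p(V)}n}+\frac{SL}n.$$
The first inequality uses $\hat p\le2p+2L/n$. The second follows by centering $V$ and applying Cauchy–Schwarz.

Split $\bar V_{h+1}=V^*_{h+1}+D_{h+1}$. Bound the estimation error of the first part by Lemma 4(iii), and that of the second part by the last display. Using $\mathrm{Var}(V^*)\le2\mathrm{Var}(\bar V)+2\mathrm{Var}(D)$ and $\sqrt{2xy}\le x/32+16y$, we obtain
$$e_a\le6\eta\,\mathrm{Var}_p(\bar V_{h+1})+\frac1{16}\mathrm{Var}_p(D_{h+1})+\frac{18L(S+1/\eta)}{n(s,a)}.\tag{13}$$

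**Bellman error.** Let $\mathbb E_h$ and $\mathrm{Var}_h$ condition on the history at the start of step $h$. Let $a$ now be the random item clicked at that step, possibly $\bot$. Let $\Phi_h\in[0,2]$ be $\bar V_h(s_h)$ plus the normalized reward collected before step $h$.

With $e$ as in Lemma 5, put $\epsilon_h=e+\mathbb E_he_a+2\zeta\ge0$. Step 4 gives
$$\Phi_h-\mathbb E_h\Phi_{h+1}\le\epsilon_h.\tag{14}$$
Subtracting the Bellman inequality for $V^*$ gives
$$D_h(s_h)-\mathbb E_hD_{h+1}(s_{h+1})\le\epsilon_h.\tag{15}$$

Clipping does not increase variance, so
$$\mathcal V=\mathrm{Var}_h(\bar w(a))\le2\mathrm{Var}_h(w(a))+2\mathbb E_he_a.$$
Also,
$$\mathrm{Var}_h(\Phi_{h+1})=\mathrm{Var}_h(w(a))+\mathbb E_h\mathrm{Var}_p(\bar V_{h+1}).$$
Combining these relations with Lemma 5, (13) and $288\eta L\le1$ yields
$$\epsilon_h\le288\eta L\,\mathrm{Var}_h(\Phi_{h+1})+\frac18\mathrm{Var}_h\big(D_{h+1}(s_{h+1})\big)+36L\Big(S+\frac1\eta\Big)\mathbb E_h\psi_h+3\zeta.\tag{16}$$

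**Total variance.** Suppose that an adapted process $J_h\in[0,b]$ satisfies $J_h-\mathbb E_hJ_{h+1}\le\epsilon_h$. Then
$$\mathrm{Var}_h(J_{h+1})\le\mathbb E_hJ_{h+1}^2-J_h^2+2b\epsilon_h.$$
Put $\mathcal E=\mathbb E\sum_{h<\tau}\epsilon_h$ and $\mu=\Pr[\tau\le H]$. The event $\{h<\tau\}$ is determined at the start of step $h$, so the preceding inequality telescopes up to $\tau$. By (14), (15) and $D_{H+1}=0$,
$$\mathbb E\sum_{h<\tau}\mathrm{Var}_h(\Phi_{h+1})\le4+4\mathcal E,\qquad\mathbb E\sum_{h<\tau}\mathrm{Var}_h\big(D_{h+1}(s_{h+1})\big)\le\mu+2\mathcal E.$$

Sum (16) over $h<\tau$. The coefficient of $\mathcal E$ on the right is $1152\eta L+1/4\le1/2$. Hence
$$\mathcal E=O\Big(\eta L+\mu+L\Big(S+\frac1\eta\Big)\mathbb E\sum_{h<\tau}\psi_h+\frac1K\Big).$$
Optimism, (14) and the nonnegativity of rewards give
$$V_1^*(s_1)\le\Phi_1\le\mathbb E\Phi_\tau+\mathcal E\le V_1^{\pi^k}(s_1)+\mu+\mathcal E.$$

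**Summing over episodes.** By Lemma 4, episodes that are not good contribute at most $1$ to the expected normalized regret. By Lemma 7, the total expected normalized regret is
$$O\Big(\eta LK+\Big(S+\frac1\eta\Big)SNL^3\Big)=O\big(L^2\sqrt{SNK}+S^2NL^4\big).$$
Multiplying by $H$ proves the regret bound.

The algorithm makes $SHK$ oracle calls with accuracy $1/T$, and it maintains $O(SNTL^2)$ products of the form (3). The running time claim follows from Theorem 1 and Corollary 1. ∎

## C Proof for Best Policy Identification

**Proof of Theorem 3.** By Theorem 2, some $K=\tilde O(H^2SN/\varepsilon^2+HS^2N/\varepsilon)$ gives $\mathbb E[\mathcal R(K)]/K\le\varepsilon/4$. By Markov's inequality, the policy of a uniformly random episode is then $\varepsilon/2$-optimal with probability at least $1/2$.

Repeat this independently $J=\lceil\log_2(2/\delta)\rceil$ times. With probability at least $1-\delta/2$, one of the $J$ candidates is $\varepsilon/2$-optimal.

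Evaluate each candidate on $\lceil8H^2\varepsilon^{-2}\log(4J/\delta)\rceil$ fresh episodes. By Hoeffding's inequality, all estimates are within $\varepsilon/4$ of the true values with probability at least $1-\delta/2$. On these two events, the candidate with the largest estimate is $\varepsilon$-optimal. ∎
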